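# Identification of the Connectivity Matrix of a Stochastic Block Model from $\tilde O(k^{5/4})$ Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many nodes a random graph must have for its distribution to *identify* a stochastic block model with $k$ blocks. Without genericity assumptions, the best previous bound was $4k^2-k$.

We show that $O(k^{5/4}\log k)$ nodes identify the connectivity matrix of every model. The same bound identifies the entire model when the blocks have equal sizes, when there are at most $k^{1/4}$ distinct sizes, and for almost every choice of sizes. For arbitrary sizes, $O(k^{3/2}\log^2k)$ nodes suffice. The number of blocks is identified by $4k+2$ nodes, which is optimal up to a factor of two.

The proof has two parts: (a) determinantal statistics that force many nodes into the same block, at constant amortized cost per node, and (b) a theorem that non-isomorphic weighted graphs on $k$ vertices are separated by a polynomial of degree $\tilde O(\sqrt k)$ in each variable.

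## 1. Introduction

### 1.1. The problem and our results.

In a stochastic block model, each node independently receives a hidden label in $[k]=\{1,\dots,k\}$, drawn from a distribution $\pi$. Two nodes with labels $i$ and $j$ are then joined with probability $B_{ij}$. We call $\pi_1,\dots,\pi_k$ the *block sizes* and $B$ the *connectivity matrix*.

Allman, Matias and Rhodes [1] asked for the least $n$ such that the distribution of the $n$-node graph determines the model. Equivalently, how large are the subgraphs that a method of moments has to count? Grzesik, Král' and Pikhurko [9] proved that $n=4k^2-k$ always suffices, and left open whether the quadratic order can be improved.

Our main result is that $O(k^{5/4}\log k)$ nodes determine $B$ up to relabeling. There is no assumption on the rank, the degrees, the entries or the symmetries of $B$, and none on $\pi$. The competing model may be any graphon.

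The same number of nodes determines $\pi$ as well in two opposite situations: when $\pi$ has few distinct entries, as in the balanced model, and when $\pi$ is generic. For the remaining $\pi$ we prove the weaker bound $O(k^{3/2}\log^2k)$, which is still subquadratic. Finally, we show that the number of nodes needed to identify the number of blocks lies between $2k+1$ and $4k+2$. This last bound is the only one that we prove tight up to a constant.

### 1.2. Related work and motivation.

Identifiability is a precondition for consistent estimation, and it has mostly been proved under nondegeneracy assumptions. In [1], generic parameters are identified from $O(k^4)$ nodes. Celisse, Daudin and Pierre [3] need only $2k$ nodes, provided that different blocks have different expected degrees. The moment estimator of Bickel, Chen and Levina [2] also relies on a nondegeneracy condition. Such conditions exclude the models in which all blocks have the same expected degree, which are the standard hard cases of community detection.

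Bounds that hold for every model come from the theory of graph limits. Lovász and Sós [12] gave the bound $(10k)^k+k$, and Lovász [11] reduced it to $4(2k+3)^8$. The bound of [9] is $4k^2-k$ in general and $2k+1$ for distinct degrees. In that proof, counting the blocks takes $(k+1)(k+2)$ nodes and recovering $B$ takes order $k^2$ nodes, even when the blocks have equal sizes.

Our degree bound concerns invariants of weighted graphs, which also arise in the study of invariant neural networks. Hordan, Derksen, Petrache and Dym [10] give a quadratic lower bound and a cubic upper bound on the *total* degree needed for separation. The quantity that governs our problem is the degree in each *individual* variable.

### 1.3. Our methods.

Each potential edge is observed once, so observable statistics are multilinear in the edge probabilities. To obtain powers of $B_{ij}$ one needs several nodes that are known to lie in the same block, a device used in [9]. We certify $L$ copies of every block using $O(kL+k\log k)$ nodes. The certificate is built from minors of Hadamard extensions. These matrices come from the study of mixtures of product distributions [4, 7], and we adapt the rank argument of [8].

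There are about $L^2$ edges between the copies of two blocks. A polynomial of individual degree $d$ in $B$ therefore costs only about $k\sqrt d$ nodes.

The main work is to prove that $d=\tilde O(\sqrt k)$ suffices. We build the polynomial from products of affine factors, one per coordinate, each of which rules out one value. Product tests of this form are used in [6]. We organize the tests with two techniques from graph isomorphism, Zemlyachenko's valence reduction [16] and Luks's recursion on systems of imprimitivity [13]. These handle everything except large families of interchangeable sets of vertices, which we treat separately.

### 1.4. Comparison with estimation from a large graph.

Our $n$ is the size of the subgraphs whose densities determine the model. It is not the size of a network from which the model can be accurately estimated. In a single large dense network, the densities of subgraphs of fixed size converge to their expectations, and our results say which of these limits suffice. We prove no bounds on sensitivity to sampling error.

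### 1.5. Organization.

Section 2 states the results and the tools. Section 3 constructs the statistics and states the degree bound, which is proved in Section 4. Section 5 combines the two. Section 6 gives the lower bound, and Section 7 lists what remains open.

## 2. Results and preliminaries

Throughout, $k\ge2$, logarithms are to base 2, and implied constants are absolute.

### 2.1. The identification problem

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its $n$-node random graph is obtained by drawing independent uniform points $x_1,\dots,x_n$ and joining nodes $a$ and $b$ independently with probability $W(x_a,x_b)$. Write $W\equiv_nW'$ if the $n$-node random graphs of $W$ and $W'$ have the same distribution.

The expectation of a product of distinct factors $W(x_a,x_b)$, $a<b$, is the probability that the corresponding edges are all present. Hence $W\equiv_nW'$ holds if and only if every multilinear polynomial in these factors has the same expectation under $W$ and $W'$. We call such an expectation an *$n$-node statistic*.

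A *$k$-block model* $(\pi,B)$ is a graphon that equals $B_{ij}$ almost everywhere on $I_i\times I_j$. Here $I_1,\dots,I_k$ partition $[0,1]$ into sets of measures $\pi_i>0$, and the rows of $B$ are pairwise distinct. Distinctness loses no generality, since blocks with equal rows can be merged.

For $\sigma\in\mathrm{Sym}(k)$, put $B^\sigma_{ij}=B_{\sigma(i)\sigma(j)}$ and $\pi^\sigma_i=\pi_{\sigma(i)}$. We say that $W=(\pi,B)$ is *identified by $n$ nodes* if every graphon $W'\equiv_nW$ is a $k$-block model with parameters $(\pi^\sigma,B^\sigma)$ for some $\sigma$.

**Theorem 1.** *There is $n=O(k^{5/4}\log k)$ with the following property. If $W=(\pi,B)$ is a $k$-block model and $W'\equiv_nW$, then $W'$ is a $k$-block model with connectivity matrix $B^\sigma$ for some $\sigma$.*

**Theorem 2.** *Let $W=(\pi,B)$ be a $k$-block model.*

1. *If $\pi$ has at most $D$ distinct entries, then $W$ is identified by $O(k^{5/4}\log k+kD)$ nodes.*
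2. *For every $B$, and every $\pi$ outside a null set depending on $B$, the model is identified by $O(k^{5/4}\log k)$ nodes.*
3. *In all cases, $W$ is identified by $O(k^{3/2}\log^2k)$ nodes.*

**Theorem 3.** *If $W$ is a $k$-block model and $W'\equiv_{4k+2}W$, then $W'$ is a $k$-block model.*

### 2.2. Hadamard extensions

**Definition 4.** For $x\in[0,1]^q$ and $y\in[0,1]^{q-1}$, the *Hadamard extension* $H(x,y)$ is the $q\times2^{q-1}$ matrix with entries
$$H(x,y)_{i,J}=\prod_{j\in J}W(x_i,y_j),\qquad i\in[q],\quad J\subseteq[q-1].$$
We write $\Delta_{\mathcal J}(x,y)$ for its minor on a set $\mathcal J$ of $q$ columns, taken in a fixed order.

Each $\Delta_{\mathcal J}$ is alternating in $x_1,\dots,x_q$. It is multilinear in the factors $W(x_i,y_j)$, because each term of a determinant takes one entry from each row.

**Lemma 5.** *If $W(x_1,\cdot),\dots,W(x_q,\cdot)$ are pairwise distinct in $L^2$, then $H(x,y)$ has rank $q$ for a set of $y$ of positive measure.*

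*Proof.* We grow the column space one dimension at a time, as in [8]. Let $h(y)=(W(x_i,y))_{i\in[q]}$, and multiply vectors coordinatewise. The columns with $J\subseteq[t]$ span a space $U_t$, where $U_0$ consists of the constant vectors and $U_{t+1}=U_t+h(y_{t+1})U_t$.

Suppose $U_t\ne\mathbb R^q$. The set $\{h:hU_t\subseteq U_t\}$ is an algebra that contains the constants and is contained in $U_t$. If it separated every two coordinates, it would contain every standard basis vector. So there are $i\ne j$ such that $h_i=h_j$ for all its members. By hypothesis, $h(y_{t+1})$ violates this equation with positive probability, and then $\dim U_{t+1}>\dim U_t$. Induction and Fubini's theorem finish the proof. ∎

### 2.3. Permutation groups

For a permutation group $G$ on $V=[k]$, write $Gv$ for the orbit of $v$ and $G_v$ for its stabilizer. An *orbital* is an orbit of $G$ on $V\times V$. We use two classical results. The second is a special case of [5, Theorem 5.2A].

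**Theorem 6** (Maróti [14]). *A primitive group of degree $a$ that does not contain $\mathrm{Alt}(a)$ has order less than $50a^{\sqrt a}$.*

**Theorem 7.** *If $a\ge12$, every proper subgroup of $\mathrm{Alt}(a)$ of index less than $\binom a2$ is the stabilizer of a point.*

## 3. The statistics

### 3.1. Counting the blocks

*Proof of Theorem 3.* For any graphon $W$, let
$$\rho_q(W)=\sum_{\mathcal J}\mathbb E\big[\Delta_{\mathcal J}(x,y)\,\Delta_{\mathcal J}(x',y)\,\Delta_{\mathcal J}(x,y')\,\Delta_{\mathcal J}(x',y')\big],$$
where $x,x',y,y'$ are independent. The four factors involve disjoint sets of edges, so $\rho_q$ is a $(4q-2)$-node statistic. If $K$ is the integral operator with kernel $\Delta_{\mathcal J}$, the corresponding summand is the squared Hilbert–Schmidt norm of $KK^*$. Therefore $\rho_q(W)=0$ exactly when $H(x,y)$ has rank less than $q$ almost everywhere.

Let $\mu$ be the distribution of $W(x,\cdot)$ in $L^2$, for uniform $x$. If the support of $\mu$ has fewer than $q$ points, then $H$ almost surely has two equal rows, and $\rho_q=0$. Otherwise $q$ independent draws from $\mu$ are distinct with positive probability, and Lemma 5 gives $\rho_q>0$.

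The support of $\mu$ has exactly $k$ points if and only if $W$ is a $k$-block model. Indeed, suppose that $W(x,\cdot)=r_i$ for $x\in I_i$. By symmetry, $r_i(y)=r_j(x)$ almost everywhere on $I_i\times I_j$, so $W$ is constant there. The converse is clear.

Thus $k$-block models are characterized by $\rho_k>0$ and $\rho_{k+1}=0$. Both statistics use at most $4k+2$ nodes. ∎

### 3.2. Reducing identification to polynomial invariants

**Lemma 8.** *Let $L\ge2$ be even, $b=\lceil\log k\rceil$ and $n=2kL+(4b+1)k$. Let $Q(X,z)$ be a polynomial in the entries of a symmetric $k\times k$ matrix $X$ and a vector $z\in\mathbb R^k$. Suppose that $Q$ has degree at most $\binom L2$ in each $X_{ij}$, $i\le j$, and at most $L$ in each $z_i$. If two $k$-block models satisfy $(\pi,B)\equiv_n(\pi',B')$, then*
$$\sum_{\sigma\in\mathrm{Sym}(k)}Q(B^\sigma,\pi^\sigma)=\sum_{\sigma\in\mathrm{Sym}(k)}Q(B'^{\sigma},\pi'^{\sigma}).$$

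*Proof.* Consider the model $(\pi,B)$, and take $q=k$ in Definition 4. We use the same symbol for a node and its random label. For $x\in[k]^k$, let $\operatorname{sgn}(x)$ be the sign of $x$ if it is a permutation, and zero otherwise. Then $\Delta_{\mathcal J}(x,y)=\operatorname{sgn}(x)\Delta_{\mathcal J}(\mathrm{id},y)$.

A *test* on $L$ disjoint $k$-tuples of nodes $x^1,\dots,x^L$ introduces $k-1$ new nodes $y$ and forms
$$\sum_{\mathcal J}\prod_{\ell=1}^L\Delta_{\mathcal J}(x^\ell,y).$$
This expression is multilinear and involves only edges incident to the new nodes. Its average over $y$ is
$$\gamma\prod_\ell\operatorname{sgn}(x^\ell),\qquad\text{where }\gamma=\sum_{\mathcal J}\mathbb E_y\,\Delta_{\mathcal J}(\mathrm{id},y)^L.$$
Since $L$ is even, Lemma 5 gives $\gamma>0$.

We may assume that $Q=\prod_{i\le j}X_{ij}^{m_{ij}}\prod_iz_i^{e_i}$ is a monomial. Take nodes $x_{i,\ell}$ for $i\in[k]$ and $\ell\in[L]$, with $\ell$ read cyclically. Take further nodes $w_{i,\ell}$ for $1\le\ell\le e_i$. Give the indices $i$ distinct $b$-bit codes. For each bit position and each bit value, let $I\subseteq[k]$ be the set of indices whose code has that value in that position. We apply the following $4b+1$ tests, each on $L$ tuples indexed by $\ell$.

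- One test has the tuples $(x_{i,\ell})_{i\in[k]}$.
- For each $I$, one test has these tuples with $x_{i,\ell}$ replaced by $x_{i,\ell+1}$ whenever $i\in I$.
- For each $I$, one test has these tuples with $x_{i,\ell}$ replaced by $w_{i,\ell}$ whenever $i\in I$ and $\ell\le e_i$.

Within each test the tuples are disjoint, as required.

Suppose that all the averaged tests are nonzero, and let $\xi$ be either $x_{i,\ell+1}$ or $w_{i,\ell}$. By the first test, $\xi$ has the same label as $x_{j,\ell}$ for some $j$. If $j\ne i$, then some $I$ contains $i$ but not $j$. One of the tuples then contains both $\xi$ and $x_{j,\ell}$, which is impossible. Hence there is a permutation $\sigma$ such that all the nodes $x_{i,\ell}$ and $w_{i,\ell}$ have label $\sigma(i)$. Conversely, for such a labeling each averaged test equals $\gamma\operatorname{sgn}(\sigma)^L=\gamma$.

Multiply the tests by the factors $W$ of $m_{ij}$ distinct edges of the form $\{x_{i,\ell},x_{j,\ell'}\}$, for each $i\le j$. At least $\binom L2$ such edges are available. The product is multilinear and uses at most $n$ nodes. Its expectation is
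$$\lambda\sum_\sigma Q(B^\sigma,\pi^\sigma),\qquad\text{where }\lambda=\gamma^{4b+1}\prod_i\pi_i^L>0.$$
The construction does not depend on the model, and $\lambda$ does not depend on $Q$. The case $Q=1$ shows that the two models have the same $\lambda$, and the lemma follows. ∎

It remains to find a polynomial to which Lemma 8 applies with small $L$.

## 4. The degree bound

**Theorem 9.** *Let $A,A'$ be real symmetric $k\times k$ matrices in different orbits of $\mathrm{Sym}(k)$. There is a polynomial, of degree $O(\sqrt k\log^2k)$ in each entry, that vanishes identically on exactly one of the two orbits.*

Set $V=[k]$ and $s=\lceil\sqrt k\,\rceil$. We use one variable $X_e$ for each *position* $e\in V\times V$. Identifying $X_{uv}$ with $X_{vu}$ at the end at most doubles the degrees.

If $A$ and $A'$ have different multisets of entries, an elementary symmetric polynomial minus a constant proves the theorem. So we assume that the multisets agree.

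### 4.1. Operations and their costs

We construct the polynomial as a product, one factor at a time. The *load* of a position $e$ is the sum of the degrees of the factors in $X_e$. Let $\mathcal F$ be the set of matrices in the two orbits at which the current product is nonzero. We also maintain a group $G\le\mathrm{Sym}(k)$ that preserves $\mathcal F$, and we write $N$ for the number of $G$-orbits on $\mathcal F$.

Initially $G=\mathrm{Sym}(k)$ and $N=2$. Both $G$ and $\mathcal F$ only shrink. It suffices to reach $N=1$ with every load $O(s\log^2k)$.

Write $R_c(Z)=\{e:Z_e=c\}$. We use three properties of $\mathcal F$.

- A set $E$ of positions is *balanced* if all members of $\mathcal F$ have the same multiset of entries on $E$. The set $V\times V$ is always balanced.
- A position is *frozen* if all members of $\mathcal F$ agree there. The frozen positions and their values are preserved by $G$ and by transposition.
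- $\mathcal F$ is *uniform* if, for each $c$, the sets $R_c(Z)$ with $Z\in\mathcal F$ form a single $G$-orbit. In that case every $G$-invariant set of positions is balanced.

**Fibers.** Let $\psi$ be a $G$-equivariant map on $\mathcal F$. Whenever we restrict $\mathcal F$ to a nonempty fiber of $\psi$, we replace $G$ by the stabilizer of the corresponding value. The new orbits are the nonempty intersections of the fiber with the old orbits, so $N$ does not increase. If the image of $\psi$ is a single orbit, every old orbit meets the fiber. Otherwise we can choose the fiber so that $N$ is at least halved.

**Pinning.** Let $E$ be balanced, $Z_0\in\mathcal F$ and $R=R_c(Z_0)\cap E$. On $\mathcal F$, the polynomial
$$\prod_{e\in E\setminus R}(X_e-c)\tag{1}$$
is a nonzero constant times the indicator of $R_c(Z)\cap E=R$. Indeed, it is nonzero exactly when $R_c(Z)\cap E\subseteq R$, and these two sets have the same size. Its nonzero value depends only on the multiset of entries on $E$.

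To *pin $c$ on $E$* is to multiply by (1). This costs load 1 on $E\setminus R$. If $E$ is $G$-invariant, it is a restriction to a fiber.

**Lemma 10 (selection).** *Let $E$ be balanced, and for each value $c$ let $f_c(Z)$ be a function of $R_c(Z)\cap E$. Suppose that $f=(f_c)_c$ takes at most $M$ values on $\mathcal F$. Then we can restrict $\mathcal F$ to any prescribed fiber of $f$, at load at most $\log M$ on $E$.*

*Proof.* By (1), each indicator $\mathbf 1[f_c=\alpha]$ agrees on $\mathcal F$ with a multilinear polynomial in the variables of $E$. It is therefore enough to show that products of at most $\log M$ such indicators span all functions on $f(\mathcal F)$.

This follows from a standard halving argument (compare [15]). Let $h$ be a nonzero function on $f(\mathcal F)$. While its support has at least two points, choose a coordinate that is nonconstant on the support, and multiply $h$ by the indicator of the least frequent value of that coordinate there. After at most $\log M$ steps, exactly one point remains. So $h$ is not orthogonal to all the products. ∎

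In particular, we can make $\mathcal F$ uniform at load $\log N$, while keeping any prescribed member. For this, take $E=V\times V$ and let $f_c(Z)$ be the $G$-orbit of $R_c(Z)$.

**Fixing.** To *fix* a vertex $u$ is to replace $G$ by $G_u$. This costs no load and multiplies $N$ by at most $k$.

Call the passage from $G$ to a subgroup $G'$ a *good step* if there is a $G'$-invariant set $U\subseteq V$ with $|U|\ge s$ such that
$$|Gv|\ge2\max(s,|G'v|)\qquad\text{for all }v\in U.$$

**Lemma 11.** *A descending chain of subgroups of $\mathrm{Sym}(k)$ contains at most $2s$ good steps.*

*Proof.* The quantity $\sum_v1/\max(s,|Gv|)$ never decreases along the chain, and it is at most $k/s\le s$. A good step increases it by at least $\frac12\sum_O\min(1,|O|/s)\ge\frac12$, where $O$ ranges over the $G'$-orbits in $U$. ∎

We will fix vertices only during good steps, and at most one in each. Consequently,
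$$\log N\le1+2s\log k\qquad\text{at all times.}\tag{2}$$

**Freezing.** Call a vertex orbit $O$ *tame* if it has a strictly refining chain of $G$-invariant partitions $\mathcal P_0,\dots,\mathcal P_h$, from $\{O\}$ to the partition into singletons, with the following property. For each $j<h$, the stabilizer of each part $Y\in\mathcal P_j$ induces a group of order at most $k^{12s}$ on the parts of $\mathcal P_{j+1}$ inside $Y$. Note that $h\le\log k$.

**Lemma 12 (freezing).** *Let $E$ be a balanced orbital whose first coordinates form a tame orbit $O$. Suppose that $E$ has at most $6s$ positions in each row. For any $Z_0\in\mathcal F$, we can restrict $\mathcal F$ to the members that agree with $Z_0$ on $E$, at load $O(s\log^2k)$ on $E$.*

*Proof.* For $Y\subseteq O$, put $E_Y=E\cap(Y\times V)$. Suppose that $E_Y$ is balanced for every $Y\in\mathcal P_j$, as it is for $j=0$. For one such $Y$, consider the list of multisets of entries on the sets $E_{Y'}$, where $Y'\subseteq Y$ and $Y'\in\mathcal P_{j+1}$.

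Every member of $\mathcal F$ has the form $gZ$, where $g\in G$ and $Z$ is one of $N$ orbit representatives chosen at the outset. Its list is determined by $Z$ and the map $Y'\mapsto g^{-1}Y'$. There are at most $k\cdot k^{12s}$ such maps. By Lemma 10 and (2), we can force the list to equal that of $Z_0$, at load $O(s\log k)$ on $E_Y$. The sets $E_Y$ are disjoint, so this is also the load for the whole level.

After $h$ levels, every row of $E$ is balanced. For each $e\in E$, multiply by $\prod_c(X_e-c)$, where $c$ ranges over the values in that row of $E$ other than $(Z_0)_e$. This costs load less than $6s$. The surviving members are exactly those that agree with $Z_0$ on $E$. ∎

### 4.2. Proof of Theorem 9

The construction has four stages. In the first three we always keep $A$ in $\mathcal F$.

**Stage 1: rows without a dominant value.** During this stage, $G$ is the product of the symmetric groups on the classes of a partition of $V$. Call a class *large* if it has at least $6s$ vertices. Let $S$ be the set of vertices fixed during this stage; each of them is a singleton class.

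Suppose there are a vertex $u\notin S$ and a large class $O$ such that, in $A$, every value misses at least $s$ positions of $\{u\}\times O$. Fix $u$. The multiset of row $u$ takes at most $2k$ values on $\mathcal F$. So Lemma 10, with $E=V\times V$, makes $\{u\}\times V$ balanced at load $\log(2k)$.

Set aside a most frequent value of $A$ on $\{u\}\times O$. Among the other values, choose at most $s$ that together occupy at least $s$ of these positions. Pin each of them on $\{u\}\times V$. Each occupies at most half of $\{u\}\times O$, so the whole operation is a good step.

Repeat as long as possible. There are at most $2s$ repetitions, and no row is pinned in more than one of them. The total load is therefore $O(s\log k)$. At the end:

> For every $u\notin S$ and every large class $O$, one value of $A$ occupies all but fewer than $s$ positions of $\{u\}\times O$.

**Stage 2: the dominant values.** Make $\mathcal F$ uniform. Consider a class $O$ disjoint from $S$ and a large class $O'$, possibly equal to $O$. For $u\in O$, let $c_u$ be the dominant value of $A$ on $\{u\}\times O'$.

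We claim that all but fewer than $6s$ of the values $c_u$ are equal. This is trivial unless $O$ is large. In that case, since $A$ is symmetric, each column $v\in O'$ also has a dominant value $c'_v$ on $O$. Call a position $(u,v)\in O\times O'$ *row-exceptional* if $A_{uv}\ne c_u$, and *column-exceptional* if $A_{uv}\ne c'_v$. There are fewer than $s|O|$ positions of the first kind and fewer than $s|O'|$ of the second.

1. Some column has fewer than $|O|/6$ row-exceptional positions. Let $c$ be its dominant value. Then $c_u=c$ for at least $5|O|/6-s\ge2|O|/3$ rows.
2. A column with $c'_v\ne c$ therefore has at least $2|O|/3-s\ge|O|/2$ row-exceptional positions. So there are fewer than $2s$ such columns.
3. A row with $c_u\ne c$ therefore has at least $|O'|-3s\ge|O'|/2$ column-exceptional positions. So there are fewer than $2s$ such rows.

This proves the claim.

Now let $f_c(Z)$ be the set of $u\in O$ such that $c$ occupies more than half of $\{u\}\times O'$ in $Z$. By uniformity, $|f_c(Z)|=|f_c(A)|$ for every $c$. By the claim, $f$ then takes at most $k^{6s}$ values. Lemma 10 forces $f(Z)=f(A)$ at load $6s\log k$ on $O\times O'$. Next multiply by
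$$\prod_{(u,v)\in O\times O':\ A_{uv}\ne c_u}(X_{uv}-c_u).$$
By uniformity again, the number of positions $(u,v)\in O\times O'$ with $Z_{uv}=c_u$ is the same as for $A$. So the survivors are the members that have these entries in exactly the same positions as $A$.

Do this for every such pair $O,O'$. Each position belongs to at most one pair, so the load is $O(s\log k)$. The combined effect is a restriction to a fiber of an equivariant map, namely the map that records these majority entries and erases all other entries. We update $G$ accordingly. From now on,
$$u\notin S\text{ and }(u,v)\text{ not frozen}\quad\Longrightarrow\quad|G_uv|<6s.\tag{3}$$
Indeed, $G_uv$ lies in a single class, and row $u$ has fewer than $6s$ unfrozen positions in each class.

**Stage 3: decomposition into cells.** As long as fixing some vertex is a good step, fix such a vertex. These vertices are not added to $S$. Then make $\mathcal F$ uniform again.

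The group $G$ now consists of all permutations that preserve a certain coloring of $V\times V$. The coloring records the classes, the entries selected in Stage 2, and the fixed vertices. Hence every permutation that preserves all the orbitals of $G$ belongs to $G$.

Write $u\sim v$ if $|G_uv|\le|Gv|/2$. This says that the orbital of $(u,v)$ occupies at most half of $Gu\times Gv$, so the relation is symmetric and $G$-invariant. Its connected components have the following property.

> **Gluing.** If a permutation permutes the components, and agrees on each component with some element of $G$, then it belongs to $G$.

To see this, note that such a permutation preserves vertex orbits, and preserves the orbital of any pair inside a component. A pair $(u,v)$ from different components is mapped to another such pair in $Gu\times Gv$. Both pairs lie in the unique orbital that occupies more than half of $Gu\times Gv$.

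Call a component a *cell* if it meets an orbit that is not tame.

**Lemma 13.** *Every cell has at most $s$ vertices. If $v$ lies in a cell $C$ and $(u,v)$ is not frozen, then $u\in C\cup S$.*

*Proof.* Let $O$ be an orbit that is not tame, and take a maximal chain of invariant partitions of $O$. The induced groups are primitive, and one of them has order greater than $k^{12s}$. Say it acts on the $a$ subparts of a part $Y$. By Theorem 6 it contains $\mathrm{Alt}(a)$. Since $a!\le k^a$, we also have $a>12s$.

If $Y\ne O$, then fixing a vertex of $Y$ would be a good step, with $U=Y$. Hence $Y=O$, and we obtain a homomorphism $\varphi:G\to\mathrm{Sym}(a)$ whose image contains $\mathrm{Alt}(a)$.

For every $w\in V$, the subgroup $\varphi(G_w)\cap\mathrm{Alt}(a)$ has index at most $k<\binom a2$ in $\mathrm{Alt}(a)$. By Theorem 7, it is either $\mathrm{Alt}(a)$ or the stabilizer of a unique point $i\in[a]$. Let $V_i$ be the set of $w$ for which it is the stabilizer of $i$. The sets $V_i$ are disjoint, they cover $O$, and $gV_i=V_{\varphi(g)i}$ for $g\in G$. In particular, $|V_i|\le k/a\le s$.

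Let $v\in V_i$ and $u\notin V_i$. The orbit of $i$ under $\varphi(G_u)$ has at least $a-1$ points, so $|G_uv|\ge a-1\ge s$. If $u\sim v$, then fixing $u$ would be a good step, with $U=G_uv$. So each $V_i$ is a union of components. Every cell that meets $O$ therefore lies in some $V_i$, which proves the first assertion.

A vertex $v$ in such a cell satisfies $|Gv|\ge a>12s$. If $u\notin S$ and $(u,v)$ is not frozen, then (3) gives $u\sim v$. This proves the second assertion. ∎

Now consider an unfrozen orbital with both coordinates outside the cells. It is balanced, and its first coordinates form a tame orbit. If that orbit is disjoint from $S$, then (3) lets us apply Lemma 12. We freeze all these orbitals to agree with $A$. They are disjoint, so the load is $O(s\log^2k)$. Their transposes become frozen too. Positions in $S\times S$ are already frozen, since each is a balanced orbital.

Define the *positions of a cell* $C$ to be $C\times(C\cup S)$. By Lemma 13, every position that is still unfrozen is a position of a cell or the transpose of one.

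Replace $G$ by its subgroup that fixes every vertex outside the cells. This subgroup preserves the surviving family. Suppose that two survivors were related by an element $g$ of the old group. Then they are also related by the permutation that equals $g$ on the cells and the identity elsewhere, and by gluing this permutation lies in the new group. So $N$ has not increased.

**Stage 4: interchangeable cells.** The cells are not redefined from here on. The group has the following property.

> $(\star)$ $G$ permutes the cells and fixes all other vertices. It contains every permutation that does the same and agrees on each cell with some element of $G$.

This property persists when $G$ is replaced by the stabilizer of a coloring of the positions of the cells. Every replacement below is of that kind.

The *type* of a cell $C$ in a matrix $Z$ is the $G$-orbit of the pair consisting of $C$ and the restriction of $Z$ to the positions of $C$. By $(\star)$, two members of $\mathcal F$ that have equally many cells of each type lie in the same $G$-orbit.

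While $N>1$, we perform the following round. If $\mathcal F$ is not uniform, choose a value $c$ for which the sets $R_c(Z)$ form more than one orbit. Pin $c$ on $V\times V$ so as to halve $N$, and end the round.

Otherwise, choose $Z,Z'\in\mathcal F$ and a type $\tau$ that occurs in $Z$ and occurs a different number of times in $Z'$. Take a cell of type $\tau$ in $Z$. It has an unfrozen position $e$, since otherwise all cells in its orbit would have type $\tau$ in every member of $\mathcal F$. Put $c=Z_e$. Let $E$ be the orbital of $e$, and let $R=R_c(Z)\cap E$. Let $O$ and $T$ be the sets of first coordinates of $E$ and $R$ respectively.

The orbital $E$ is balanced and not frozen, so $\emptyset\ne R\ne E$. A row of $E$ either lies inside a cell or is a single position in a column of $S$. Hence $|E|\le s|O|$. We pin $c$ on $E$, keeping $Z$, and distinguish three cases.

*Case 1: $|R|\ge|E|/(2s)$.* The group strictly decreases. The orbital of each position that received load now has at most $1-1/(2s)$ times its former size.

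*Case 2: $|R|<|E|/(2s)$ and $|T|\ge s$.* Then $|T|\le|R|<|O|/2$. So the pin is a good step, with $U=T$.

*Case 3: $|R|<|E|/(2s)$ and $|T|<s$.* We show how to halve $N$. If the family is no longer uniform, one further pin does this, as above. So assume that it is uniform.

Let $E^*$ be the set of positions of the cells that meet $T$. It is invariant under the new group. Since the family was uniform before the pin, some translate $Z''$ of $Z'$ has survived. In any survivor, a cell of type $\tau$, with respect to the old group, has the value $c$ at one of its positions in $E$. It therefore meets $T$. The numbers of such cells in $Z$ and $Z''$ differ, so the restrictions of $Z$ and $Z''$ to $E^*$ lie in different orbits. Hence some fiber of the restriction map to $E^*$ halves $N$.

We reach that fiber by freezing the unfrozen orbitals in $E^*$. They are balanced and have at most $s$ positions in each row. Their vertex orbits are tame: refine first by cells and then into singletons. Fewer than $s$ cells meet $T$, and each has at most $s$ vertices, so both induced groups have order at most $s!$. Thus Lemma 12 applies.

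Each round decreases $G$ or $N$, so the process ends with $N=1$. The load on any one position is bounded as follows.

| Source | Number of times | Load each time |
|---|---|---|
| Case 1 | at most $2s\ln(k^2)$ | $1$ |
| Case 2 | at most $2s$, by Lemma 11 | $1$ |
| Pins in rounds that halve $N$ | $O(s\log k)$, by (2) | at most $2$ |
| Freezing in Case 3 | at most once | $O(s\log^2k)$ |

The total load over all four stages is $O(s\log^2k)$. This proves Theorem 9. ∎

## 5. Analysis of the statistics

Let $d=O(\sqrt k\log^2k)$ be the degree bound in Theorem 9. By Theorem 3, we may assume throughout that $W'=(\pi',B')$ is a $k$-block model.

*Proof of Theorem 1.* Suppose that $B$ and $B'$ lie in different orbits, and let $P$ be the polynomial given by Theorem 9. Exactly one of $\sum_\sigma P(B^\sigma)^2$ and $\sum_\sigma P(B'^{\sigma})^2$ is zero.

Choose an even $L=O(\sqrt d)=O(k^{1/4}\log k)$ with $\binom L2\ge2d$. By Lemma 8 with $Q=P^2$, the two sums are equal when $W\equiv_nW'$ for
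$$n=2kL+O(k\log k)=O(k^{5/4}\log k).$$
This is a contradiction. ∎

*Proof of Theorem 2.* We begin with Part 3. Choose $\theta\in\mathbb R$ such that $(\alpha,\beta)\mapsto\alpha+\theta\beta$ is injective on the finite set of pairs $(B_{ii},\pi_i)$ and $(B'_{ii},\pi'_i)$. Suppose that the two models are not relabelings of each other. Then
$$A=B+\theta\operatorname{diag}(\pi)\qquad\text{and}\qquad A'=B'+\theta\operatorname{diag}(\pi')$$
lie in different orbits. Let $P$ be given by Theorem 9, and put
$$Q(X,z)=P\big(X+\theta\operatorname{diag}(z)\big)^2.$$
The two sums in Lemma 8 differ for this $Q$, which has degree at most $2d$ in every variable. Taking $L=O(d)$ gives a contradiction at $n=O(k^{3/2}\log^2k)$.

For Part 1, let $p(t)=\prod_c(t-c)$, where $c$ ranges over the distinct entries of $\pi$. Take an even $L=O(\sqrt d+D)$ with $L\ge2D$ and $\binom L2\ge2d$. Lemma 8, applied to $\sum_ip(z_i)^2$, shows that every entry of $\pi'$ is a root of $p$.

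We may therefore reduce $Q$ modulo $p(z_1),\dots,p(z_k)$ without changing its value on any relabeling of either model. The reduced polynomial has degree less than $D$ in each $z_i$, and at most $2d$ in each $X_{ij}$. Lemma 8 now gives the same contradiction at $n=O(k^{5/4}\log k+kD)$.

For Part 2, Theorem 1 lets us relabel so that $B'=B$. Lemma 8, applied to the elementary symmetric polynomials in $z$, shows that $\pi'=\pi^\sigma$ for some $\sigma$. The two models have the same edge density, so
$$\sum_{i,j}B_{ij}\big(\pi_i\pi_j-\pi_{\sigma(i)}\pi_{\sigma(j)}\big)=0.$$
If $B^\sigma\ne B$, the left side is a nonzero quadratic form in $\pi$, and it vanishes only on a null subset of the simplex. Outside the union of these finitely many null sets, we must have $B^\sigma=B$. Then $(\pi',B')=(\pi^\sigma,B^\sigma)$. ∎

## 6. Lower bounds

The classical moment problem shows that Theorem 3 is optimal up to a factor of two. It also gives a linear lower bound for Theorems 1 and 2.

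**Proposition 14.** *There is a $k$-block model $W$ and a graphon $W'\equiv_{2k}W$ that is not a block model.*

*Proof.* Let $t_1,\dots,t_k\in(0,1)$ and $\pi_1,\dots,\pi_k>0$ be the nodes and weights of Gauss–Legendre quadrature on $[0,1]$. Thus $\sum_i\pi_it_i^m=\int_0^1t^m\,dt$ for $0\le m\le2k-1$. Let $W=(\pi,B)$ with $B_{ij}=t_it_j$, and let $W'(x,y)=xy$.

In each of the two graphons, the probability that a given set of edges is present factors over the nodes. A node of degree $m$ contributes $\sum_i\pi_it_i^m$ for $W$ and $\int_0^1t^m\,dt$ for $W'$. On $2k$ nodes every degree is at most $2k-1$, so the probabilities agree. ∎

## 7. Discussion

Two gaps remain. First, we do not determine the optimal exponent for the connectivity matrix, which our results place between $1$ and $5/4$. By Lemma 8, an individual degree of $k^{\delta}$ in Theorem 9, for $\delta>0$, would give the exponent $1+\delta/2$. Our argument stops at $\delta=1/2$. In particular, Lemma 13 uses the inequality $k<\binom a2$ to attach each vertex to at most one of the $a$ points moved by an alternating group. Below that threshold a vertex can correspond to a pair of points, and the decomposition into cells fails.

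Second, our bound for arbitrary block sizes is weaker than our bound for the connectivity matrix. The reason is that $L$ copies of each block supply about $L^2$ powers of an edge probability, but only $L$ powers of a block size. We do not know whether this difference is inherent.

Finally, our arguments rely on exact equalities between entries, and our constants are large. A version that tolerates sampling error, with explicit dependence on the gaps between distinct entries, would be needed to turn these results into finite-sample guarantees.
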